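# The Limits of Proportion Matching in Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard rule for Learning from Label Proportions (LLP) selects the predictor whose bag proportions best match the observed ones. Li, Chen, Javanmard and Mirrokni (2024) showed that three versions of this rule can fail in the agnostic setting. Their analysis also shows that, for bag size $k$ and best-in-class error $L$, the square loss reaches error $L+(k-1)L^2$. We determine how much can be gained by changing the loss. Guaranteeing error below $L'\gg L$ multiplies the sample complexity by $\exp((1+o(1))kL^2/(2L'))$, up to factors polynomial in $k$. The lower bound holds for every real-valued loss that is summed over bags, and a threshold loss attains it. We also show that a consistent proportion matching loss exists if and only if $k$ is odd. Every such loss uses only the parity of the label count, and the best possible rate is $(d/n)^{1/(2k)}$ for VC dimension $d$ and $n$ bags.

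## 1 Introduction

We study proportion matching, a basic approach to Learning from Label Proportions (LLP). In LLP, instances arrive in bags, and the learner sees the fraction of positive labels in each bag. Proportion matching charges a predictor for the discrepancy between its own fraction and the observed one, then minimizes the total charge.

Li et al. (2024) showed that this works under realizability. They also gave agnostic counterexamples for the 0-1, square and log losses. The agnostic rules they analyze, the debiased square loss and EasyLLP, both use information from outside the bag being scored. It is therefore natural to ask whether a better loss would make that information unnecessary. We show that it would not, and we find the price of doing without it.

**Problem Formulation.** Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. A bag $Z=(B,\alpha)$ is formed from $k$ i.i.d. draws $(x_j,y_j)$ by setting $B=(x_1,\dots,x_k)$ and $\alpha=\frac1k\sum_j y_j$. The learner has $n$ independent bags and a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. It is judged by the classification error $\mathcal L(f)=\mathbb P[f(x)\ne y]$.

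A *bag loss* is any real-valued function $\ell(f,Z)$. It defines the learning rule
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{i=1}^n\ell(f,Z_i).\tag{1}$$
It is a *proportion matching loss* if it has the form $\ell(\hat\alpha,\alpha)$, where $\hat\alpha=\frac1k\sum_jf(x_j)$.

Fix $0<L<L'$ with $L+L'\le1$. We call $\mathcal D$ *$L$-realizable* if some $f\in\mathcal F$ has $\mathcal L(f)\le L$. The rule *fails* if some minimizer in (1) has error at least $L'$. A convention on ties is needed, since the zero loss with data-dependent tie-breaking could implement any proper learner.

**Notation.** We write $p=\mathbb P[y=1]$, $d=\mathrm{VC}(\mathcal F)\ge1$ and $L^\star=\inf_{f\in\mathcal F}\mathcal L(f)$. Logarithms are natural, and $c,C$ denote positive absolute constants. We make the usual measurability assumptions. Throughout,
$$\rho=L+L',\qquad \lambda=\frac L\rho<\frac12,\qquad H=\frac{kL^2}{2(L+L')}=\frac{k\rho\lambda^2}{2}.$$

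### 1.1 Our Contributions

**Proportion Matching with a Tolerance (Section 2):** We analyze the loss that counts bags on which $|\hat\alpha-\alpha|$ exceeds a threshold slightly above $L$. For small $\lambda$ and $H\ge\log(2k)$, it reaches error below $L'$ with
$$n=\mathrm{poly}(k)\cdot e^{(1+O(\sqrt\lambda))H}\,\big(d+\log(1/\delta)\big).$$

**Consistent Losses (Section 3):** A proportion matching loss can be consistent for agnostic classification exactly when $k$ is odd. Every consistent loss compares predictors using only the parity of $k\alpha$. The best worst-case excess error among these losses is $\Theta((d/n)^{1/(2k)})$.

**Lower Bounds (Section 4):** Our main result is that the factor $e^H$ is necessary for every bag loss, already for a class of two functions. Thus the bias $kL^2$ of the square loss can be reduced by a logarithmic factor and no more. The sharp bound uses confidence $\log(1/\delta)=O(k\log k)$. We also prove exponential lower bounds at constant confidence. Finally, knowing $p$ to within $\tau\le L$ changes the optimal bias to $kL\tau$, up to a logarithmic factor.

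### 1.2 Related Work

**Proportion Matching.** Yu et al. (2014) introduced empirical proportion risk minimization and studied the probability that two proportions differ by more than a tolerance. Scott and Zhang (2020) give a failure example in the limit of infinite bags. The closest work is Li et al. (2024), whose counterexamples each concern one particular loss. Busa-Fekete et al. (2023) give positive results for well-specified classes, as do Ma et al. (2026) for higher-order moment matching. For binary predictors and finite-valued discrepancies, the latter objective is a proportion matching loss in our sense. We know of no earlier lower bound for all losses that exceeds the information-theoretic one.

**Debiased Losses.** EasyLLP (Busa-Fekete et al., 2023) and the debiased square loss (Li et al., 2024) have polynomial agnostic sample complexity. Busa-Fekete et al. (2025) and Applebaum et al. (2025) improve the dependence on $k$. All of these methods use population means such as $p$, either given or estimated across bags. Our results separate them exponentially from every rule of the form (1) that lacks such information.

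**Techniques.** Comparing mixtures of distributions goes back to Le Cam. Our mixture identity is a polynomial instance of the mean value theorem of Ásgeirsson (1937), and we prove it directly. We pass from expectations to samples with an inequality of Feige (2006). The parity formula in Section 3 is used as an intermediate bound in the realizable analysis of Li et al. (2024). We use it as a loss.

## 2 Proportion Matching with a Tolerance

Let $b=\mathbb Ef-p$. Li et al. (2024) show that
$$\mathbb E\big[k(\hat\alpha-\alpha)^2\big]=\mathcal L(f)+(k-1)b^2.\tag{2}$$
Since $|b|\le\mathcal L(f)$, the square loss has limiting error at most $L+(k-1)L^2$ on $L$-realizable distributions. A loss that looks only at large discrepancies can do better.

**Theorem 1.** *There are absolute constants $\lambda_0,C>0$ with the following property. Suppose $\lambda\le\lambda_0$ and $H\ge\log(2k)$, and let*
$$\ell(\hat\alpha,\alpha)=\mathbb 1\{|\hat\alpha-\alpha|\ge(1+3\sqrt\lambda)L\}.$$
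*For every class $\mathcal F$, every $L$-realizable $\mathcal D$ and every $\delta\in(0,1)$, rule (1) fails with probability at most $\delta$ whenever*
$$n\ge Ck^3e^{(1+C\sqrt\lambda)H}\big(d+\log(1/\delta)\big).$$

*Proof.* For a predictor $f$, let $N$ be its number of errors in a bag and let $W=k(\hat\alpha-\alpha)$. Put $t=(1+3\sqrt\lambda)kL$. Note that $kL=2H/\lambda\ge1/\lambda$ and $kL'=(1-\lambda)kL/\lambda$.

**Step 1.** Suppose $\mathcal L(f)\le L$. Since $|W|\le N$, the Chernoff bound gives, for $\lambda_0\le1/9$,
$$\mathbb E\ell\le\mathbb P[N\ge t]\le e^{-3\lambda kL}=e^{-6H}.$$

**Step 2.** Suppose $\mathcal L(f)\ge L'$. With probability at least $1/2$ we have $N\ge\lfloor kL'\rfloor\ge(1-O(\lambda))kL/\lambda$ (Fact 2). Condition on such a value of $N$. Then $W$ is a sum of $N$ i.i.d. signs, so either $W$ or $-W$ stochastically dominates a sum $S_N$ of $N$ uniform signs.

Let $t'$ be the least integer that is at least $t$ and has the parity of $N$. Then $t'\le t+2\le(1+O(\sqrt\lambda))kL$, and $u=t'/N=O(\lambda)$. By Fact 2,
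$$\mathbb P[S_N=t']\ge\frac1{N+1}\exp\Big(-\frac{t'^2}{2N}(1+u^2)\Big)\ge\frac1{2k}e^{-(1+C_1\sqrt\lambda)H}$$
for an absolute constant $C_1$. Hence $\mathbb E\ell\ge\beta:=\frac1{4k}e^{-(1+C_1\sqrt\lambda)H}$.

**Step 3.** Choose $\lambda_0$ so that $C_1\sqrt{\lambda_0}\le1$. Since $e^H\ge2k$, we have $\beta\ge\frac12e^{-3H}\ge4e^{-6H}$. Also $\log(1/\beta)\le4H\le k$.

By Fact 3, the stated sample size ensures the following with probability $1-\delta$. Every predictor from Step 1 has empirical loss at most $\beta/3$, and every predictor from Step 2 has empirical loss at least $\beta/2$. No predictor of the second kind is then a minimizer. ∎

## 3 Consistent Losses

Theorem 1 gives an approximation guarantee. We next ask whether the excess error can tend to zero.

Call a proportion matching loss *consistent* if, for every instance space, distribution and pair of predictors, $\mathcal L(f)<\mathcal L(f')$ implies $\mathbb E\ell(f,Z)<\mathbb E\ell(f',Z)$. By the law of large numbers and the central limit theorem, this holds exactly when, on every finite class, all minimizers in (1) are optimal with probability tending to one.

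**Theorem 2.** *A consistent proportion matching loss exists if and only if $k$ is odd. For odd $k$, the parity loss $\mathbb 1\{k\hat\alpha-k\alpha\text{ is odd}\}$ is consistent, and every consistent loss has the form*
$$\ell(\hat\alpha,\alpha)=h_0(\alpha)+(-1)^{k\alpha}h_1(\hat\alpha).\tag{3}$$

The term $h_0$ does not affect the minimizers. A consistent loss must therefore discard everything about the label count except its last bit.

*Proof.* Let $F=2f(x)-1$ and $Y=2y-1$, and write $\mathbf F,\mathbf Y$ for the corresponding vectors over a bag. Put
$$(a,b,z)=(\mathbb EF,\ \mathbb EY,\ \mathbb EFY),\qquad\text{so that } z=1-2\mathcal L(f).$$

**Step 1.** The elementary symmetric polynomials $e_0,\dots,e_k$ form a basis of the symmetric functions on $\{\pm1\}^k$. So we can write $\ell=\sum_{i,j}c_{ij}e_i(\mathbf F)e_j(\mathbf Y)$.

By independence, $\mathbb E[e_i(\mathbf F)e_j(\mathbf Y)]$ is the coefficient of $s^it^j$ in $(1+as+bt+zst)^k$. It is a combination, with positive coefficients, of the monomials
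$$a^{i-l}b^{j-l}z^l,\qquad\max\{0,i+j-k\}\le l\le\min\{i,j\}.\tag{4}$$
Each monomial determines $(i,j)$, so different pairs $(i,j)$ cannot cancel. Let $R(a,b,z)=\mathbb E\ell$ be the resulting polynomial.

**Step 2.** The feasible triples $(a,b,z)$ form a tetrahedron with nonempty interior. Any two triples with the same $b$ are realized by two predictors under one distribution: take $x$ to be the pair of predictions, drawn independently given $y$.

For interior points $(a,b,z)$ and $(a',b,z)$, consistency therefore gives $R(a,b,z+\epsilon)<R(a',b,z)$ for all small $\epsilon>0$. Letting $\epsilon\to0$ and exchanging $a$ with $a'$ shows that $R$ does not depend on $a$.

**Step 3.** If $i\ge1$ and $j\le k-1$, some monomial in (4) involves $a$, so $c_{ij}=0$. Since $e_k(\mathbf Y)=(-1)^{k-k\alpha}$, this proves (3).

It also gives $R(0,0,z)=c_{00}+c_{kk}z^k$. All triples $(0,0,z)$ with $|z|\le1$ are feasible, so this function must be strictly decreasing on $[-1,1]$. Hence $k$ is odd.

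Conversely, $k\hat\alpha-k\alpha$ has the same parity as the number of errors in the bag. The parity loss thus has expectation $(1-z^k)/2$, which is strictly decreasing in $z$ for odd $k$. ∎

**Theorem 3 (Rates for Consistent Losses).** *Let $k$ be odd.*

*(a) For the parity loss, with probability at least $1-\delta$ the excess error $\varepsilon=\mathcal L(\hat f)-L^\star$ satisfies*
$$\varepsilon\cdot\max\{\varepsilon,|1-2L^\star|\}^{k-1}\le C\sqrt{\frac{d\log(2k)+\log(1/\delta)}n}.$$

*(b) For every $d\ge4$ there is a class of VC dimension at most $d$ with the following property. For every consistent loss, $L\in[0,1/2)$ and $n\le\frac d6(1-2L)^{-2k}$, there is a distribution with $L^\star=L$ under which, with probability at least $1/2$, some minimizer has error $1/2$.*

For $n\ge d$, take $1-2L=(d/6n)^{1/(2k)}$ in part (b). At constant confidence, the best worst-case excess error is then $\Theta((d/n)^{1/(2k)})$, with constants independent of $k$. The proof is in Appendix C.

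## 4 Lower Bounds

We now allow arbitrary bag losses. They may be inconsistent, and they may inspect the instances in the bag. All lower bounds in this section use the class
$$\mathcal F_0=\{f_{+1},f_{-1}\},\qquad f_\sigma(x)=\mathbb 1\{x=\sigma\},\qquad\mathcal X=\{-1,+1,*\},$$
which has VC dimension one.

### 4.1 Main Result: The Exponent $H$ Is Optimal

The parameter $\xi$ below measures prior knowledge of $p$. On a first reading, take $\xi=1$.

**Theorem 4.** *Let $\xi\in(0,1]$ and $1\le n\le e^{\xi H}/(2k)$. Let $\ell$ be any bag loss for $\mathcal F_0$, possibly depending on all parameters, including $n$. Then there is an $L$-realizable distribution with $|p-\rho/2|\le\xi L$, and a bag $z^\circ$ in the support of its bag distribution, such that rule (1) fails on $(Z_1,\dots,Z_{n-1},z^\circ)$ with probability at least $1/13$.*

*If $\rho\le3/4$, the rule fails on $n$ i.i.d. bags with probability at least $\frac1{13}(6k)^{-k}$.*

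The last probability corresponds to $\log(1/\delta)=O(k\log k)$. At this confidence the debiased square loss still needs only $\mathrm{poly}(k,1/(L'-L))$ bags.

To compare Theorems 1 and 4, call $N$ *sufficient* if, for every $\mathcal F$, $\delta$ and $n\ge N(d+\log(1/\delta))$, some bag loss fails with probability at most $\delta$ on all $L$-realizable distributions. Let $N^\star$ be the infimum of the sufficient values.

**Corollary 1.** *If $\lambda\le\lambda_0$, $H\ge\log(2k)$ and $\rho\le3/4$, then*
$$H-C\log(2k)\ \le\ \log N^\star\ \le\ (1+C\sqrt\lambda)H+C\log(2k).$$
*The same holds if only proportion matching losses are allowed.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 4 with $\xi=1$, $n=\lfloor e^H/(2k)\rfloor$ and $\delta=(6k)^{-k}/14$. ∎

Equivalently, with $N(d+\log(1/\delta))$ bags, the smallest error that any loss can guarantee is
$$(1+o(1))\,\frac{kL^2}{2\log N},$$
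provided that $\log k\ll\log N\ll kL$ and this quantity is at most $1/2$. Also, once $L\gg\sqrt{(\log k)/k}$, no loss guarantees error below $1/2$ with polynomial sample complexity.

The exponent has a heuristic explanation. For a predictor of error $L$, the mean of $k(\hat\alpha-\alpha)$ can lie anywhere in $[-kL,kL]$. For a predictor with balanced error $L'$, this statistic is roughly $\mathcal N(0,kL')$. A mixture of distributions of the first kind can imitate the second, except for a tail of mass about $e^{-kL^2/(2L')}$. The proof must match the law of the whole bag, which the next lemma does exactly.

For a signed measure $\mu$ on $\mathcal X\times\{0,1\}$, define
$$\mu^{[k]}(B,\alpha)=\sum_{y_1+\dots+y_k=k\alpha}\ \prod_{j=1}^k\mu(x_j,y_j).$$
For a probability measure, this is the law of a bag. A *grid* is a set of equally spaced angles on the circle.

**Lemma 1 (Mixture Identity).** *Let $\bar\mu:\mathcal X\times\{0,1\}\to\mathbb R$, $u:\mathcal X\to\mathbb C$ and $v:\{0,1\}\to\mathbb C$. Define*
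$$\mu^{+}_\theta(x,y)=\bar\mu(x,y)+\mathrm{Re}\big(e^{i\theta}u(x)v(y)\big),\qquad\mu^{-}_\theta(x,y)=\bar\mu(x,y)+\mathrm{Re}\big(e^{i\theta}\,\overline{u(x)}\,v(y)\big).$$
*For every grid $\Theta$ with more than $k$ points, $\sum_{\theta\in\Theta}(\mu^+_\theta)^{[k]}=\sum_{\theta\in\Theta}(\mu^-_\theta)^{[k]}$.*

*Proof.* The measure $\mu^{[k]}$ is invariant under permutations of $B$. It is therefore determined, linearly, by the coefficients of the polynomial $(\sum_{x,y}\mu(x,y)s_xt_y)^k$ in real variables $s_x,t_y$.

Put $G=\sum\bar\mu(x,y)s_xt_y$, $U=\sum u(x)s_x$ and $V=\sum v(y)t_y$. The polynomials for $\mu_\theta^+$ and $\mu_\theta^-$ are
$$\big(G+\mathrm{Re}(e^{i\theta}UV)\big)^k\qquad\text{and}\qquad\big(G+\mathrm{Re}(e^{i\theta}\overline UV)\big)^k.$$
Both are trigonometric polynomials in $\theta$ of degree at most $k$, so their averages over $\Theta$ equal their averages over the circle. These agree because $|UV|=|\overline UV|$. ∎

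In Appendix A we choose $\bar\mu,u,v$ to obtain the following family. We write $P^\sigma_\theta$ for the law of a bag under $\mathcal D^\sigma_\theta$, and $\mathbb E^\sigma_\theta$ for its expectation.

**Lemma 2.** *For every $\xi\in(0,1]$ there are distributions $\mathcal D^\sigma_\theta$, indexed by signs $\sigma$ and angles $\theta$, weights $w_\theta>0$, and a closed arc $A\ni0$ such that:*

1. *For every grid $\Theta$ of $k+1$ points, $\sum_{\theta\in\Theta}w_\theta P^+_\theta=\sum_{\theta\in\Theta}w_\theta P^-_\theta$.*
2. *$w_0\ge e^{\xi H}$, and $w_\theta<1$ for $\theta\notin A$.*
3. *For $\theta\in A$, under $\mathcal D^\sigma_\theta$ we have $\mathcal L(f_\sigma)\le L$, $\mathcal L(f_{-\sigma})\ge L'$ and $|p-\rho/2|\le\xi L$.*
4. *All $P^\sigma_\theta$ have the same finite support $\mathcal Z$. If $\rho\le3/4$, each point of $\mathcal Z$ has probability at least $(H/(4k))^k$.*

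*Proof of Theorem 4.* Let $g(z)=\ell(f_{-1},z)-\ell(f_{+1},z)$. For $\theta\in A$, the rule fails under $\mathcal D^\sigma_\theta$ exactly when $\sigma\sum_ig(Z_i)\le0$.

Let $b_\sigma=\max_{z\in\mathcal Z}(-\sigma g(z))$. If $b_\sigma\le0$ for some $\sigma$, the rule always fails under $\mathcal D_0^{-\sigma}$, and we are done. So assume that both $b_{+1}$ and $b_{-1}$ are positive.

**Step 1.** Let $\Theta$ be the grid of $k+1$ points through $0$, and put $\gamma=ke^{-\xi H}$. Part 1 of Lemma 2 gives $\sum_{\theta\in\Theta}\sum_\sigma w_\theta\mathbb E^\sigma_\theta[\sigma g]=0$. At most $k$ grid points lie outside $A$. By part 2,
$$\sum_{\theta\in\Theta\cap A}\sum_\sigma w_\theta\,\mathbb E^\sigma_\theta[\sigma g]\ \le\ k(b_{+1}+b_{-1})\ \le\ \gamma\sum_{\theta\in\Theta\cap A}\sum_\sigma w_\theta b_\sigma.$$
Hence $\mathbb E^\sigma_\theta[\sigma g]\le\gamma b_\sigma$ for some $\theta\in A$ and some $\sigma$. Fix this distribution.

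**Step 2.** The variables $X_i=\frac{\sigma g(Z_i)+b_\sigma}{(1+\gamma)b_\sigma}$ are independent and nonnegative, with mean at most one. By Feige's inequality (Fact 1), with probability at least $1/13$ we have $\sum_{i<n}X_i<n-1+\frac1{12}$. Since $\gamma n\le1/2$, on this event
$$\sigma\sum_{i<n}g(Z_i)<\Big(\gamma n+\frac1{12}\Big)b_\sigma<b_\sigma.$$
Choose $z^\circ\in\mathcal Z$ with $\sigma g(z^\circ)=-b_\sigma$. Adding this bag makes the sum negative, which proves the first claim.

**Step 3.** The assumption on $n$ forces $H\ge\log2$. If $\rho\le3/4$, part 4 of Lemma 2 gives $\mathbb P[Z_n=z^\circ]\ge(6k)^{-k}$. The second claim follows by independence. ∎

### 4.2 Failure with Constant Probability

Sample complexity usually means the least $n_0$ such that a guarantee holds for all $n\ge n_0$. For a loss that does not change with $n$, this quantity is exponential even at constant confidence.

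**Theorem 5.** *Let $\ell$ be a bag loss for $\mathcal F_0$ that does not depend on $n$.*

*(a) If $\lambda H\ge C\log(2k)$, there are an $L$-realizable distribution and a sample size $n\ge e^{c\lambda H}$ at which rule (1) fails with probability at least $10^{-3}$.*

*(b) If $H\ge C\log(2k)$ and $\ell$ takes integer values in $[0,e^{H/8}]$, the same holds with $n\ge e^{cH}$.*

Part (b) covers every loss specified with at most $H/8$ bits of fixed-point precision. Part (a) needs no such assumption. For example, let $k$ be odd, $L\le1/4$ and $kL\ge C\log(2k)$. Then part (a) and Theorem 3(a) show that a factor-two approximation on $\mathcal F_0$ costs $e^{\Theta(kL)}$ bags with the best loss. The proof is in Appendix B.

### 4.3 Knowing the Marginal Label Proportion

If $p$ is known, EasyLLP is itself a proportion matching loss. Suppose instead that we have an estimate $p_0$. Up to a function of $\alpha$, the EasyLLP loss with this estimate is
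$$\ell_0(\hat\alpha,\alpha)=\big(2k(\alpha-p_0)+2p_0-1\big)(\alpha-\hat\alpha).$$

**Proposition 1.** *Let $\tau=\xi L$ with $\xi\in(0,1]$, and let $\ell=(1-\xi)\ell_0+\xi k(\hat\alpha-\alpha)^2$. On every $L$-realizable distribution with $|p-p_0|\le\tau$, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)\le L+4kL\tau+Ck\sqrt{\frac{d\log(2nk)+\log(1/\delta)}n}.$$

*Proof.* Let $b=\mathbb Ef-p$. Independence gives $\mathbb E[k\alpha(\hat\alpha-\alpha)]=\mathbb E[y(f-y)]+(k-1)pb$. Also $(1-2y)(f-y)=\mathbb 1\{f\ne y\}$. Together with (2), these identities give
$$\mathbb E\ell=\mathcal L(f)+(k-1)\big[\xi b^2-2(1-\xi)(p-p_0)b\big].$$
The bracket is always at least $\xi(b^2-2L|b|)\ge-L\tau$. It is at most $3L\tau$ when $\mathcal L(f)\le L$.

Finally, $|\ell|\le3k$, and the losses on $n$ bags are determined by the predictions on $nk$ points. Symmetrization and Sauer's lemma bound the uniform deviation by the last term in the statement. ∎

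Conversely, take $p_0=\rho/2$ with $\rho\le3/4$. By Theorem 4, failure probability below $(6k)^{-k}/13$ requires
$$L+L'>\frac{kL\tau}{2\log(2kn)}.$$
The bias $kL\tau$ is therefore optimal up to a logarithmic factor. In particular, for a constant-factor approximation from $\mathrm{poly}(k)$ bags with $L\gg(\log k)/k$, accuracy $\tau=O(1/k)$ is sufficient and $\tau=O((\log k)/k)$ is necessary.

### 4.4 Even Bag Sizes

For even $k$, Lemma 1 extends the impossibility in Theorem 2 to all bag losses, with an explicit gap.

**Proposition 2.** *Let $k$ be even. For every bag loss for $\mathcal F_0$, there is a distribution under which a predictor with excess error $\tan^2\frac{\pi}{2k+4}$ minimizes the expected loss.*

*Proof.* Put $a=\pi/(2k+4)$ and $Y=2y-1$. Apply Lemma 1 with $\bar\mu=0$, $u(*)=0$, $u(x)=e^{iax}$ for $x=\pm1$, and $v(y)=e^{-iaY}$. Then $\mu^\sigma_\theta(x,y)=\cos(\theta+\sigma ax-aY)$ for $x=\pm1$.

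Use the grid of $k+2$ points through $\pi/2-2a$. It is invariant under $\theta\mapsto\theta+\pi$. This map negates $\mu^\sigma_\theta$ and, because $k$ is even, preserves $(\mu^\sigma_\theta)^{[k]}$. The identity therefore also holds on the half of the grid where $|\theta|\le\pi/2-2a$.

On this half, each $\mu^\sigma_\theta$ is nonnegative. Its mass is $4\cos\theta\cos^2a$, and $\sum_{x,y}\sigma xY\mu^\sigma_\theta(x,y)=4\cos\theta\sin^2a$. After normalization,
$$\mathcal L(f_{-\sigma})-\mathcal L(f_\sigma)=\mathbb E[\sigma xY]=\tan^2a.$$
With $g$ as in the proof of Theorem 4, a positive combination of the numbers $\mathbb E^\sigma_\theta[\sigma g]$ is zero. One of them is therefore nonpositive. ∎

## 5 Discussion

The agnostic failures found by Li et al. (2024) cannot be repaired by choosing another loss. With polynomial sample complexity, their guarantee for the square loss is within a logarithmic factor of the best possible for rule (1).

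The restriction to rule (1) is essential, and a single auxiliary parameter shared across bags escapes it. For $k\ge2$, write $r_i=\hat\alpha_i-\alpha_i$ for the residual on bag $i$. Then
$$\min_{\nu\in\mathbb R}\ \frac1n\sum_{i=1}^n\Big[k(r_i-\nu)^2+\frac k{k-1}\nu^2\Big]=\frac kn\sum_{i=1}^nr_i^2-(k-1)\Big(\frac1n\sum_{i=1}^nr_i\Big)^2,$$
and the right side is the debiased square loss. That one parameter accounts for the difference between exponential and polynomial sample complexity.

Three questions remain open. We have identified the constant in the exponent only as $L/L'\to0$. We do not know whether the factor $\lambda$ in Theorem 5(a) can be removed for losses of unlimited precision. We have also not determined the optimal gap in Proposition 2.

## A Proof of Lemma 2

### A.1 Construction

Set
$$r=\frac\lambda2,\qquad\kappa=1-\frac\lambda2-\lambda^2,\qquad c_\star=\frac{1-2\lambda}{1-\lambda},\qquad m=1+\xi rc_\star.$$
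Direct calculation gives $\kappa\ge1/2$, $c_\star\in(0,1)$, and
$$1-c_\star=\frac\lambda{1-\lambda}\le2\lambda,\qquad1\le m\le1+rc_\star=\frac\kappa{1-\lambda}\le\frac54.\tag{5}$$

Write $Y=2y-1$. In Lemma 1, take $\bar\mu(*,0)=1-\rho$, $\bar\mu(*,1)=0$ and $u(*)=0$. For $x=\pm1$, take
$$\bar\mu(x,y)=\frac\rho{4m},\qquad u(x)=\frac\rho{4m}\big(\xi\sqrt r+i\sqrt\kappa\,x\big),\qquad v(y)=\sqrt r-i\sqrt\kappa\,Y.$$
For $x=\pm1$ this yields
$$\mu^\sigma_\theta(x,y)=\frac\rho{4m}\Big[1+(\xi r+\sigma\kappa xY)\cos\theta+\sqrt{r\kappa}\,(\xi Y-\sigma x)\sin\theta\Big].\tag{6}$$
The bracket is one plus a sinusoid of amplitude $\sqrt{(\xi^2r+\kappa)(r+\kappa)}\le1-\lambda^2$. It is therefore at least $\lambda^2$.

The total mass of $\mu^\sigma_\theta$ is
$$M_\theta=1+\frac{\rho\xi r}m(\cos\theta-c_\star).$$
Define $\mathcal D^\sigma_\theta=\mu^\sigma_\theta/M_\theta$, $w_\theta=M_\theta^k$ and $A=\{\theta:\cos\theta\ge c_\star\}$.

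### A.2 Verifying the Four Properties

**Part 1.** This is Lemma 1, since $(\mu^\sigma_\theta)^{[k]}=w_\theta P^\sigma_\theta$.

**Part 2.** We have $M_\theta\ge1$ on $A$ and $M_\theta<1$ elsewhere. Put $t=\xi H/k=\xi\rho\lambda^2/2$. By (5),
$$1+t/\kappa\ \le\ M_0\ \le\ 1+\xi\rho\lambda^2\ \le\ 5/4.\tag{7}$$
Since $\kappa+t\le1$, we get $\log M_0\ge t/(\kappa+t)\ge t$. Hence $w_0\ge e^{\xi H}$.

**Part 3.** Let $\theta\in A$. The predictor $f_\sigma$ errs exactly when $x\ne*$ and $\sigma xY=-1$. By (6), the $\mu_\theta^\sigma$-mass of this event is
$$\frac\rho{2m}\big(1-(\kappa-\xi r)\cos\theta\big)\le\frac\rho2\Big(1-\frac{\kappa c_\star}m\Big)\le\frac\rho2\big(1-(1-\lambda)c_\star\big)=L.$$
The first inequality uses $\kappa>\xi r$, and the second uses (5). Since $M_\theta\ge1$, we obtain $\mathcal L(f_\sigma)\le L$. Moreover,
$$\mathcal L(f_{+1})+\mathcal L(f_{-1})=\mathbb P[x\ne*]=1-\frac{1-\rho}{M_\theta}\ge\rho,$$
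so $\mathcal L(f_{-\sigma})\ge L'$.

For the label marginal, (6) gives
$$p=\frac12\mathbb P[x\ne*]+\frac{\rho\xi\sqrt{r\kappa}\sin\theta}{2mM_\theta}.$$
By (7), $0\le\mathbb P[x\ne*]-\rho\le M_0-1\le\xi L/2$. By (5), $r\kappa\sin^2\theta\le2r\kappa(1-c_\star)\le\frac54\lambda^2$. Therefore $|p-\rho/2|\le\frac{1+\sqrt5}4\xi L\le\xi L$.

**Part 4.** Each of the four points with $x=\pm1$ has probability at least $\rho\lambda^2/(4mM_0)\ge H/(4k)$. The point $(*,0)$ has probability $(1-\rho)/M_\theta$, and $(*,1)$ has probability zero. So the support does not depend on $(\theta,\sigma)$.

If $\rho\le3/4$, then $(*,0)$ has probability at least $1/5\ge H/(4k)$. Taking products over a bag proves the bound. ∎

## B Proof of Theorem 5

We use the construction of Appendix A with $\xi=1$, and the function $g$ from the proof of Theorem 4.

### B.1 A Criterion for Failure

Let $\phi(t)=\min\{e^{-t},3\}-1$ and $\psi(t)=\phi(t)+\phi(-t)$. Then $\psi(t)=2\cosh t-2$ for $|t|\le\log3$, and $\psi(t)=1+e^{-|t|}$ otherwise. Checking the two ranges gives
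$$\phi\le2,\qquad0\le\psi\le4/3,\qquad\phi^2\le4\psi.$$
For a scale $T>0$, put $V^\sigma_\theta=\mathbb E^\sigma_\theta\,\psi(g/T)$.

**Lemma 3.** *Let $0<\eta\le36^{-2}$. Suppose that $V^\sigma_\theta\le\eta$ for all $\theta\in A$ and both signs. Suppose also that $w_{\theta_1}V^{\sigma_1}_{\theta_1}>16k$ for some $\theta_1\in A$ and some $\sigma_1$. Then there are $\theta\in A$, a sign $\sigma$ and $n\ge1/(36\sqrt\eta)$ such that the rule fails under $\mathcal D^\sigma_\theta$ with probability at least $10^{-3}$.*

*Proof.* Put $a^\sigma_\theta=\mathbb E^\sigma_\theta\phi(\sigma g/T)$. In what follows, sums run over both signs and the grid of $k+1$ points through $\theta_1$. Part 1 of Lemma 2 gives $\sum w_\theta a^\sigma_\theta=\frac12\sum w_\theta V^\sigma_\theta$. Hence
$$\sum w_\theta\big(a^\sigma_\theta-V^\sigma_\theta/4\big)=\frac14\sum w_\theta V^\sigma_\theta>4k.$$
There are at most $2k$ terms with $\theta\notin A$, and each is at most $2$. So some $\theta\in A$ and some $\sigma$ satisfy $a:=a^\sigma_\theta>V^\sigma_\theta/4$. Under this distribution,
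$$\mathbb E\,\phi(\sigma g/T)^2\le4V^\sigma_\theta<16a,\qquad0<a\le2\sqrt\eta\le1/18.$$

Take $n=\lceil1/(18a)\rceil\ge1/(36\sqrt\eta)$, so that $na\in[1/18,1/9]$. Let $Q=\prod_{i=1}^n\big(1+\phi(\sigma g(Z_i)/T)\big)$. Then $\mathbb EQ\ge1+na$ and $\mathbb EQ^2\le e^{18na}$. By Cauchy–Schwarz,
$$\mathbb P[Q>1]\ge\frac{(\mathbb EQ-1)^2}{\mathbb EQ^2}\ge(na)^2e^{-18na}\ge\frac1{324e}>10^{-3}.$$
Since $Q\le\exp(-\sigma\sum_ig(Z_i)/T)$, the rule fails whenever $Q>1$. ∎

We also use the following observation about ties. If $P^+_0[g\ne0]\le\eta$, then for $n=\lfloor1/(2\eta)\rfloor$ all $g(Z_i)$ vanish with probability at least $1/2$, and the rule fails.

### B.2 Arbitrary Losses

Let $\eta=e^{-\lambda H/800}$. By the observation about ties, we may assume $P_0^+[g\ne0]>\eta$.

**Step 1.** The quantity $\max_{\theta\in A,\sigma}V^\sigma_\theta$ is continuous in $T$. It tends to zero as $T\to\infty$. It exceeds $\eta$ for small $T$, because $\psi(\pm\infty)=1$. Choose $T$ so that it equals $\eta$, and let $(\theta_0,\sigma)$ attain the maximum.

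The weight $w_{\theta_0}$ may be too small for Lemma 3, so we move toward the center of the arc. Write $A=[-\omega,\omega]$. Since $\omega<\pi/2$, (5) gives $\omega^2\le\frac{\pi^2}4(1-c_\star)\le5\lambda$. Put
$$t=\lambda/100,\qquad\theta_1=(1-t)\theta_0,\qquad\Delta=|\theta_1-\theta_0|\le t\sqrt{5\lambda}\le\lambda.$$
The function $\log M_\theta$ is concave and nonnegative on $A$. Hence $w_{\theta_1}\ge w_0^t\ge e^{tH}$.

**Step 2.** Fix $(x,y)$ with $x=\pm1$, and let $h(\theta)$ be the bracket in (6). It satisfies $h\ge\lambda^2$, $(h')^2\le2h$ and $|h''|\le1$. Taylor's theorem gives
$$|h(\theta_0)-h(\theta_1)|\le\Delta\sqrt{2h(\theta_1)}+\Delta^2/2\le2\Delta\sqrt{h(\theta_1)}.$$
Summing over the support, we get $\sum(\mu^\sigma_{\theta_0}-\mu^\sigma_{\theta_1})^2/\mu^\sigma_{\theta_1}\le4\rho\Delta^2$. Since $1\le M_\theta\le5/4$ on $A$,
$$\sum_{x,y}\frac{\mathcal D^\sigma_{\theta_0}(x,y)^2}{\mathcal D^\sigma_{\theta_1}(x,y)}\le\frac{M_{\theta_1}}{M_{\theta_0}^2}\big(2M_{\theta_0}-M_{\theta_1}+4\rho\Delta^2\big)\le1+5\rho\Delta^2.$$

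**Step 3.** We have $5k\rho\Delta^2\le25k\rho\lambda t^2=tH/2$. Cauchy–Schwarz over the $k$ labeled examples in a bag gives
$$\eta^2=(V^\sigma_{\theta_0})^2\le e^{tH/2}\,\mathbb E^\sigma_{\theta_1}\psi(g/T)^2\le\tfrac43e^{tH/2}\,V^\sigma_{\theta_1}.$$
Therefore $w_{\theta_1}V^\sigma_{\theta_1}\ge\frac34\eta^2e^{tH/2}=\frac34e^{\lambda H/400}$.

For large enough $C$, this exceeds $16k$ and $\eta\le36^{-2}$. Lemma 3 then gives failure at some $n\ge e^{\lambda H/1600}/36$, which proves part (a).

### B.3 Losses of Bounded Precision

By the observation about ties, we may assume $P^+_0[g\ne0]>e^{-H/8}$. Each nonzero value of $|g|$ lies in $[1,e^{H/8}]$.

Take $T=e^{H/4}$. Since $t^2\le\psi(t)\le2t^2$ for $|t|\le1$, every $V^\sigma_\theta$ is at most $\eta:=2e^{-H/4}$. Also, for large enough $C$,
$$w_0V^+_0\ge e^H\cdot e^{-H/8}\cdot e^{-H/2}=e^{3H/8}>16k.$$
Lemma 3 gives failure at some $n\ge e^{H/8}/51$, which proves part (b). ∎

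## C Proof of Theorem 3

**Upper Bound.** Put $z^\star=1-2L^\star$ and $\hat z=1-2\mathcal L(\hat f)$. The parity loss has expectation $(1-z^k)/2$, so Fact 3 gives
$$(z^\star)^k-\hat z^k\le C\sqrt{(d\log(2k)+\log(1/\delta))/n}.$$
For odd $k$ and real $s\ge t$,
$$s^k-t^k\ge\tfrac12(s-t)\max\{|s|,|t|\}^{k-1}.$$
If $s$ and $t$ have the same sign, this follows by factoring. Otherwise the left side is at least $\max\{|s|,|t|\}^k$, which suffices. It remains to note that $\frac12(z^\star-\hat z)=\varepsilon$ and $\max\{|z^\star|,|\hat z|\}\ge\max\{|z^\star|,\varepsilon\}$.

**Lower Bound.** We use the coordinate class from the lower bound of Li et al. (2024). Let $x$ be uniform on $\{0,1\}^{2^d}$, and let $f_i(x)=x[i]$ for $i\le2^d$. Under $\mathcal D_i$, the label is $x[i]$, flipped independently with probability $L$. Then $f_i$ has error $L$ and every other $f_j$ has error $1/2$.

By (3), the minimizer of least index is a function of the reduced observations $(B,\,k\alpha\bmod2)$. Under $\mathcal D_i$ and given $B$, the parity bit equals $\sum_jx_j[i]\bmod2$ with probability $(1+(1-2L)^k)/2$. By Fact 2, its KL divergence from a uniform bit is at most $(1-2L)^{2k}$.

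For a uniformly random $i$, the reduced sample therefore has mutual information at most $n(1-2L)^{2k}\le d/6$ with $i$. By Fano's inequality, the minimizer of least index is wrong with probability at least
$$1-\frac{d/6+\log2}{d\log2}>\frac12.$$
The same bound then holds for some fixed $i$. ∎

## D Technical Lemmas

**Fact 1 (Feige, 2006, Theorem 1).** Let $X$ be a finite sum of independent nonnegative random variables, each with mean at most one. For every $t>0$,
$$\mathbb P[X<\mathbb EX+t]\ge\min\{t/(1+t),\,1/13\}.$$

**Fact 2 (Standard Binomial Estimates).** We have $\mathbb P[\mathrm{Bin}(k,q)\ge\lfloor kq\rfloor]\ge1/2$ and
$$2^{-N}\binom Nj\ge\frac1{N+1}e^{-N\,\mathrm{kl}(j/N\,\|\,1/2)}.$$
For $|u|\le1$,
$$\mathrm{kl}\Big(\frac{1+u}2\,\Big\|\,\frac12\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac{u^2}2(1+u^2).$$

**Fact 3 (Uniform Convergence).** Let $\ell$ be a $\{0,1\}$-valued proportion matching loss. The losses on $n$ bags are determined by the predictions on $nk$ points. By Sauer's lemma, the class $\{\ell(f,\cdot):f\in\mathcal F\}$ thus has VC dimension at most $D=O(d\log(2k))$, as in Li et al. (2024). The standard additive and relative VC bounds (see Boucheron et al., 2005) give each of the following with probability at least $1-\delta$.

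1. All empirical means are within $C\sqrt{(D+\log(1/\delta))/n}$ of their expectations.
2. Let $\beta\in(0,1/2]$ and $n\ge C(D\log(1/\beta)+\log(1/\delta))/\beta$. Every $f$ with $\mathbb E\ell\ge\beta$ has empirical mean at least $\beta/2$, and every $f$ with $\mathbb E\ell\le\beta/4$ has empirical mean at most $\beta/3$.
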